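# Minimum-Entropy Client Selection under Arbitrary Covariate Shift: A Local Training Rule and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a server that must find a few relevant clients among $K$ by evaluating their models on unlabeled target data. FedSCM does this by minimizing the entropy of the averaged predictions. Its accuracy guarantee assumes that irrelevant models emit independent noise, and it does not cover general covariate shift. We remove the noise model by changing only the local training.

Suppose that inputs have $N$ bits and that all labels come from one function in a known finite class $\mathcal H$. Suppose that $k$ clients are within KL divergence $\kappa$ of the target, while the others have arbitrary input distributions. With our training rule, FedSCM selects clients of average target error at most $\varepsilon$. It needs $O((N/\varepsilon)^2\log K)$ target points, and each relevant client needs
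$$\mathrm{poly}(N,\log|\mathcal H|,1/\varepsilon,\log k)\cdot\exp\big(O(\sqrt{N\kappa/\varepsilon})\big)$$
examples. This holds for a fixed number of labels, with $\kappa/\varepsilon$ and $\log(1/\varepsilon)$ at most a small multiple of $N$. The training rule is not computationally efficient.

The exponent is optimal for $\varepsilon\le 1/4$ and $\kappa/\varepsilon\ge6$. The lower bound covers every training rule and every server that reads a finite-precision table of predictions. It assumes that the table size and output alphabet are below the same exponential bound, and it uses a class whose description length is polynomially larger than the table.

## 1 Introduction

In federated domain adaptation, clients train models on private data and a server wants a model for its own unlabeled data. Often only a few clients resemble the target. The server has no labels with which to recognize them and cannot inspect their data.

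Federated Sparse Consensus Matching (FedSCM) [1] selects a small set of clients whose averaged prediction has the lowest entropy on the target. Its analysis assumes that every prediction is a mixture of the true label distribution and independent Dirichlet noise. Under covariate shift this can fail badly, since irrelevant models can be confident, wrong and in agreement. The authors of [1] describe this as a no-free-lunch limitation of confidence-based selection.

For arbitrary models the limitation is real. However, the designer of a federated system also chooses how the models are trained. We ask whether training can make confidence reliable, and how much local data that takes.

**Our Problem:** There is an unknown labeling function $f$ in a known finite class $\mathcal H$ on $\{0,1\}^N$. Client $j$ has labeled examples from an unknown distribution $P_j$. It trains once, knowing nothing about the target or the other clients. The server has $n$ unlabeled points from $Q$, on which it evaluates the $K$ models. We are promised that $\mathsf{KL}(Q\|P_i)\le\kappa$ for $k$ unidentified clients. The server must select clients with small error under $Q$.

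One solution is for each client to report an estimate of its own density as its confidence. For arbitrary distributions, such an estimate needs $2^{\Omega(N)}$ examples. If the data could be pooled, $O(\log|\mathcal H|)$ examples would suffice for fixed $\kappa$ and $\varepsilon$. The cost of selection from predictions turns out to lie strictly between the two.

### 1.1 Our Contribution

**Confidence Guarantee:** We give a local training rule under which any two models satisfy one exponential-moment inequality (Theorem 4). It says that, on one client's distribution, another client is rarely both wrong and comparably confident.

**Accuracy Guarantee:** With these models, the unchanged FedSCM objective selects accurate clients (Theorem 5 and Corollary 6). The local sample size is $\exp(O(\sqrt{N\kappa/\varepsilon}))$ up to polynomial factors, and it does not depend on $K$. It is polynomial when $\kappa\le\varepsilon(\log N)^2/N$. The target sample size is logarithmic in $K$ and independent of $\mathcal H$.

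**Optimality Guarantee:** Let $\varepsilon\le1/4$ and $6\le\kappa/\varepsilon\le N/50$. On a suitable class, no prediction-based protocol improves the exponent by more than a constant factor (Theorem 8). The server may use any function of the target inputs and the joint prediction table. The table size and output alphabet must be at most $\exp(c\sqrt{N\kappa/\varepsilon})$, and $\log|\mathcal H|$ grows as the cube of the table size.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the method and its guarantees, and Section 5 combines the two bounds. All proofs are in the appendices.

## 2 Background

### 2.1 Multi-Source-Free Domain Adaptation

Entropy and confidence are widely used to weight source models [2, 3]. Existing analyses assume a structured relation between the sources and the target [2, 3, 5], or express the error through the quality of pseudo-labels [4]. The closest work is [1], which proves exact recovery of the relevant clients under its noise model. Garg et al. [6] show that target accuracy cannot be identified from unlabeled data without assumptions on the shift. Our assumptions are a shared labeling function and the existence of relevant clients. Our goal is low target error rather than exact recovery.

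### 2.2 Adaptation with Access to Source Information

Distribution-weighted combining [7] uses the source densities. Its discriminative version [8] uses pooled unlabeled source data instead. Discrepancy methods [9], adaptive choice of a source [10], and learning with rejection or testing under shift [11, 12, 13] compare source samples directly with target samples. None of this information is available to our server.

### 2.3 Techniques

Our training rule uses the first-order condition for mixture maximum likelihood [14, 15] and a description-length penalty [16]. It builds densities by multiplicative updates against a family of tests, as in maximum-entropy estimation and regularity lemmas [17, 18]. Removing regions where consistent hypotheses disagree is the idea behind Rejectron [11].

The lower bound uses maximal correlation [19] and an information argument of the kind used for simultaneous-message protocols [20]. To our knowledge, both the selection guarantee and the lower bound are new.

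## 3 Notation

Logarithms are natural unless marked. Let $\mathcal X=\{0,1\}^N$, with uniform distribution $\mu$. The class $\mathcal H$ consists of functions $\mathcal X\to[C]$, and $d=\max\{1,\log|\mathcal H|\}$. We write $P(v)$ for the expectation of $v$ under $P$, $\widehat P$ for an empirical distribution, and $\mathbb H$ for entropy. Constants in $O_C(\cdot)$ depend only on $C$. We use the Donsker–Varadhan inequality
$$Q(v)\le \mathsf{KL}(Q\|P)+\log P(e^v).\tag{1}$$

Client $j$ produces a classifier $g_j$ and a soft model $h_j:\mathcal X\to\Delta^{C-1}$ whose most likely label is $g_j$. Its error set is $E_j=\{g_j\ne f\}$. For weights $\lambda\in\Delta^{K-1}$, put
$$\mathrm{err}_Q(\lambda)=\sum_j\lambda_jQ(E_j).$$

**Definition 1** (FedSCM [1], with cap $1-\gamma=1/k$)**.** Given independent $X_1,\dots,X_n\sim Q$, minimize
$$\widehat L(\lambda)=\frac1n\sum_{t=1}^n\mathbb H\Big(\sum_j\lambda_jh_j(X_t)\Big)\quad\text{over }\lambda\in\Delta^{K-1}\text{ with all }\lambda_j\le 1/k.$$
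A feasible $\lambda$ within $\tau$ of the minimum is a *$\tau$-minimizer*.

By concavity, some minimizer is uniform on $k$ clients. For that minimizer, $\mathrm{err}_Q(\lambda)$ is the average error of the selected clients.

## 4 Selection with Tempered Confidence

Each client fits a mixture of densities built from disagreement regions of $\mathcal H$. These densities can be as large as $2^N$, so we raise them to a small power before mixing. This makes the mixture learnable from few examples, at the price of a weaker confidence signal.

Fix $3\le M\le2^N$ and put
$$\beta=\frac{\log M}{N\log2},\qquad \eta=M^{-2},\qquad \Gamma=\beta\log M=\frac{\log^2M}{N\log 2}.$$
A *word* is a finite list $w=((D_1,\sigma_1),\dots,(D_r,\sigma_r))$. Here $\sigma_t\in\{-1,1\}$, and each $D_t$ has the form $\{g\ne g'\}$ with $g,g'\in\mathcal H$. Define
$$p_w=\frac{M^{\sum_t\sigma_t\mathbf 1_{D_t}}}{\mu\big(M^{\sum_t\sigma_t\mathbf 1_{D_t}}\big)},\qquad \varphi_w=(e^{-\eta r}p_w)^\beta.$$
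Since $p_w\le2^N$, we have $0<\varphi_w\le M$. The empty word has $\varphi_\emptyset=1$. Let $\mathcal W$ be the set of words of length at most $NM^2$. Every longer word satisfies $\varphi_w\le\varphi_\emptyset$ pointwise.

Let $u$ be the uniform vector in $\Delta^{C-1}$ and let $e_y$ be the point mass at $y$. The function $G(r)=\mathbb H((1-r)u+re_y)$ is strictly decreasing and does not depend on $y$. Put
$$c_M=\frac{G(1/2)-G(3/4)}{4\log M}.$$

**Definition 2** (Tempered Training)**.** Client $j$ performs three steps.

1. Choose an empirical risk minimizer $g_j\in\mathcal H$.
2. Choose a probability vector $\pi$ on $\mathcal W$ that maximizes $\widehat P_j(\log F_j)$, where $F_j=\eta+\sum_w\pi_w\varphi_w$. Set $s_j=\log(F_j/\eta)\in[0,4\log M]$.
3. Output $h_j(x)=(1-r_j(x))u+r_j(x)e_{g_j(x)}$, where $r_j(x)\in[1/2,3/4]$ is determined by
$$\mathbb H(h_j(x))=G(1/2)-c_Ms_j(x).\tag{2}$$

**Assumption 3** (Shared Labeling Function)**.** *There is an $f\in\mathcal H$ that labels the target, and every client satisfies $\widehat P_j(E_j)\le\nu:=\beta/(4M^6)$.*

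If $f$ labels all the local data, then $\widehat P_j(E_j)=0$ for every nonempty dataset, however small.

The slack $\nu$ also allows label noise. Suppose that, at every $x$, the label $f(x)$ is more likely than each other label by at least $\Delta$. By Hoeffding's inequality, a hypothesis that differs from $f$ on $t$ sample points fits the labels at least as well as $f$ with probability at most $e^{-t\Delta^2/2}$. So the assumption holds with probability $1-\delta$ once each client has $2(d+\log(K/\delta))/(\nu\Delta^2)$ examples. Errors are then measured against $f$.

### 4.1 Guarantee on Confidence

**Theorem 4** (Confidence Comparison)**.** *Let Assumption 3 hold, and let client $i$ have $m\ge100M^{16}(dN+\log(2/\delta))$ independent examples from $P_i$. With probability at least $1-\delta$, we have $P_i(E_i)\le M^{-2}$ and, simultaneously for all clients $j$,*
$$P_i\Big(\exp\big(s_j-s_i+\Gamma\,\mathbf 1_{E_j}\big)\Big)\le e^{5/M}.\tag{3}$$

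The proof is in Appendix A. The densities used by client $j$ put almost no mass on $E_j$, because removing that mass would otherwise improve its fit. They can therefore be raised on $E_j$ at almost no cost. The raised densities were available to client $i$, whose own fit is optimal. Neither client needs to know $E_j$.

### 4.2 Guarantee on Client Selection Accuracy

**Theorem 5** (Selection under Arbitrary Covariate Shift)**.** *Let all clients use tempered training, and let Assumption 3 hold. Suppose that $k$ clients satisfy $\mathsf{KL}(Q\|P_i)\le\kappa$, and that each of them has at least $100M^{16}(dN+\log(4k/\delta))$ independent examples. With probability at least $1-\delta$, every $\tau$-minimizer of the FedSCM objective satisfies*
$$\mathrm{err}_Q(\lambda)\le O_C\left(\frac{N}{\log^2M}\Big(\kappa+\frac1M\Big)+\frac N{\log M}\Big(\tau+\sqrt{\frac{\log(2K/\delta)}n}\Big)\right).$$

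The proof is in Appendix B. Substituting a suitable $M$ gives the following.

**Corollary 6.** *There is a constant $A=A(C)$ with the following property. Let $\varepsilon\in(0,1)$, and suppose that $M=A(N/\varepsilon)\exp(A\sqrt{N\kappa/\varepsilon})$ is at most $2^N$. Under the hypotheses of Theorem 5, $\mathrm{err}_Q(\lambda)\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$n\ge A(N/\varepsilon)^2\log(2K/\delta)\quad\text{and}\quad\tau\le\varepsilon/(AN).$$

*Optimization.* The server need not solve the nonconvex program. The same bound holds if it takes the $k$ clients with the lowest individual average entropies (Appendix B).

*Precision.* Every output coordinate is at least $1/(4C)$, and entropy is Lipschitz on that region. Rounding $r_j(x)$ to $O_C(\log(2N/\varepsilon))$ bits is therefore absorbed in $\tau$.

### 4.3 Guarantee of Optimality

One might hope to need far less local data by using richer statistics, such as agreement patterns or histograms of the predictions. The following model allows all of these.

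**Definition 7** (Prediction-Based Protocol)**.** Labels are binary. From its $m$ examples, each client produces a model $\mathcal X\to\{0,1\}^b$ whose first output bit is its predicted label. It may also send a note of $nb$ bits. The server sees the $n$ target inputs, all model outputs on them, and the notes. It returns any $\lambda\in\Delta^{K-1}$. All parties may use shared randomness and unlimited computation, and clients may use different training rules.

**Theorem 8** (Lower Bound)**.** *Let $N$ exceed an absolute constant, let $0<\varepsilon\le1/4$, and let $6\le\kappa/\varepsilon\le N/50$. Let $k,n,b$ be positive integers, and put*
$$R_0=\exp\big(\tfrac1{40}\sqrt{N\kappa/\varepsilon}\big),\qquad \ell=2k(n+1)b.$$
*Assume $\ell\le R_0$ and $2^{kb}\le R_0$. Then there is a binary class $\mathcal H$ with $\log|\mathcal H|\le10^5\ell^3Ne^{\kappa/(4\varepsilon)}$ for which the following holds.*

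*For every prediction-based protocol with $K=2k$ clients and $m\le R_0/k$, there is an instance with noise-free labels from some $f\in\mathcal H$, and with $k$ clients satisfying $\mathsf{KL}(Q\|P_i)\le\kappa$, on which*
$$\Pr[\mathrm{err}_Q(\lambda)>\varepsilon]\ge1/5.$$

The proof is in Appendix C. The relevant clients draw their inputs from a random forest of nested affine subspaces. The irrelevant clients draw from a forest obtained by deleting the root constraints of some of its trees, and they see the opposite label. Each forest alone looks the same. Their relation reveals which group is relevant, but the prediction table does not.

**Scope and Limitations.** Theorem 5 concerns models trained by Definition 2 and says nothing about ordinary softmax confidence. Step 2 optimizes over exponentially many words, so the result is statistical. Theorem 8 concerns tables much smaller than a description of the model. Some such restriction is necessary in Definition 7, since a long enough note could contain a training sample.

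## 5 End-to-End Sample Complexity

**Corollary 9.** *Fix $k$ and $\varepsilon\le1/4$. Let $K=2k$, $n=N^3$ and $b=\lceil3\log_2N\rceil$. There is an absolute constant $c>0$ such that the following holds for all large $N$ and $6\le\kappa/\varepsilon\le cN$. On the class of Theorem 8, the least $m$ for which some prediction-based protocol guarantees error $\varepsilon$ with probability $9/10$ is*
$$m=\exp\big(\Theta(\sqrt{N\kappa/\varepsilon})\big).$$
*FedSCM with tempered training attains this order in the exponent.*

*Proof.* Both $\ell$ and $2^{kb}$ are polynomial in $N$, so Theorem 8 applies. Corollary 6 applies with these $n$ and $b$, and $M\le2^N$ if $c$ is small. Finally, $d\le\mathrm{poly}(N)e^{\kappa/(4\varepsilon)}$ and $\kappa/\varepsilon\le\sqrt{N\kappa/\varepsilon}$. ∎

For fixed $\kappa$, this class has $d=\mathrm{poly}(N)$. Pooling then needs polynomially many examples, whereas selection from predictions needs $\exp(\Theta(\sqrt N))$.

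## 6 Conclusions

When the clients share a labeling function and relevant clients exist, local training can enforce the link between confidence and accuracy that FedSCM assumes. The cost is exponential in $\sqrt{N\kappa/\varepsilon}$. In the range of Theorem 8, no other use of the prediction table lowers this exponent by more than a constant factor.

Three questions remain open: the optimal exponent when $\kappa\ll\varepsilon$, the power of tables as large as the model when notes are forbidden, and efficient training for specific classes.

## A Proofs for the Confidence Guarantee

Consider any client and omit its index. The first-order condition in Step 2 gives a number $\varrho$ such that
$$\widehat P(\varphi_w/F)\le\varrho\ \text{ for every word }w,\qquad\text{with equality if }\pi_w>0.\tag{4}$$
Words outside $\mathcal W$ are covered because they are dominated by $\varphi_\emptyset$. Averaging the equalities over $\pi$ gives $\varrho\le1$. Taking $w=\emptyset$ gives $\varrho\ge1/(2M)$.

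**Lemma 10.** *Let $E$ be the client's error set, with $\widehat P(E)\le\nu$. Let $\pi_w>0$, and let $w^+$ be $w$ followed by $(E,1)$. Then $\varphi_we^{\Gamma\mathbf 1_E}\le e^{3/M}\varphi_{w^+}$.*

*Proof.* Let $w^-$ be $w$ followed by $(E,-1)$. Both $w^+$ and $w^-$ are words, since $g,f\in\mathcal H$. With $\alpha=\mu(p_w\mathbf 1_E)$,
$$\varphi_{w^\pm}=\varphi_we^{\pm\Gamma\mathbf 1_E}(e^{-\eta}/Z_\pm)^\beta,\qquad Z_+=1+(M-1)\alpha,\quad Z_-=1-(1-1/M)\alpha.$$
Since $\varphi_w/F\le M^3$, we have $\widehat P(\mathbf 1_E\varphi_w/F)\le\nu M^3\le\beta\eta\varrho/2$. Apply (4) to $w^-$ and discard the contribution of $E$:
$$\varrho\ge(e^{-\eta}/Z_-)^\beta(1-\beta\eta/2)\varrho\ge(e^{-2\eta}/Z_-)^\beta\varrho.$$
Thus $Z_-\ge1-2\eta$, which gives $(M-1)\alpha\le2/M$ and $Z_+\le e^{2/M}$. The claim follows because $\beta\le1$ and $\eta\le1/M$. ∎

**Lemma 11.** *With the sample size of Theorem 4, the following hold with probability at least $1-\delta$. For every word $w$, $P_i(\varphi_w/F_i)\le1+1/M$. Also, $P_i(E_i)\le\widehat P_i(E_i)+M^{-8}$.*

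*Proof.* We have $\log|\mathcal W|\le NM^2\log(2|\mathcal H|^2+1)\le4dNM^2$. We use three standard facts about Rademacher complexity [21]:

- The convex hull of $J$ functions bounded by $M$ has complexity at most $M\sqrt{2\log J/m}$.
- Applying an $L$-Lipschitz map at each sample point multiplies the complexity by at most $L$.
- The expected supremum of $P-\widehat P$ is at most twice the expected complexity.

Fix $w\in\mathcal W$. Consider the functions $\varphi_w/(\eta+\psi)$, where $\psi$ ranges over the convex hull of $\{\varphi_v:v\in\mathcal W\}$. They take values in $[0,M^3]$, and $t\mapsto\varphi_w(x)/(\eta+t)$ is $M^5$-Lipschitz for $t\ge0$.

Apply McDiarmid's inequality and a union bound over $w$. With probability at least $1-\delta/2$, the deviation $P_i-\widehat P_i$ on all these functions is at most
$$2M^6\sqrt{\frac{2\log|\mathcal W|}m}+M^3\sqrt{\frac{\log(2|\mathcal W|/\delta)}{2m}}\le\frac1M.$$
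Together with (4), this proves the first claim for $w\in\mathcal W$. Longer words follow by domination. The second claim follows from Hoeffding's inequality and a union bound over $\mathcal H$. ∎

*Proof of Theorem 4.* Work on the event of Lemma 11. Then $P_i(E_i)\le\nu+M^{-8}\le M^{-2}$. Let $\pi$ be the mixture of client $j$. By Lemma 10 and $e^\Gamma\le M$,
$$F_je^{\Gamma\mathbf 1_{E_j}}\le\frac1M\varphi_\emptyset+e^{3/M}\sum_w\pi_w\varphi_{w^+}.$$
Divide by $F_i$ and integrate under $P_i$. The result is at most $(1+1/M)(1/M+e^{3/M})\le e^{5/M}$, which is (3). ∎

## B Proofs for Client Selection Accuracy

*Proof of Theorem 5.* Let $I$ be the set of $k$ relevant clients. With probability at least $1-\delta/2$, Theorem 4 holds for all $i\in I$. Put $\kappa'=\kappa+5/M$.

**Stage I: errors lower the average confidence.** By (1) and (3), for $i\in I$ and every $j$,
$$\Gamma\,Q(E_j)\le\kappa'+Q(s_i)-Q(s_j).\tag{5}$$

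**Stage II: relevant clients agree.** Let $\bar h=\frac1k\sum_{i\in I}h_i$, and define
$$J=Q(\mathbb H(\bar h))-\frac1k\sum_{i\in I}Q(\mathbb H(h_i)).$$
We show that $J=O_C(\kappa'/\log M)$.

Apply (1) with $v=(\log M)\mathbf 1_{E_i}$. Since $P_i(E_i)\le M^{-2}$, this gives
$$Q(E_i)\le\kappa'/\log M\qquad(i\in I).\tag{6}$$

Next fix $i,j\in I$ and put $z=s_j-s_i$. By (3), both $P_i(e^z)$ and $P_j(e^{-z})$ are at most $e^{5/M}$. Apply (1) to $\log\frac{1+e^z}2$ under $P_i$, and to $\log\frac{1+e^{-z}}2$ under $P_j$. Adding the two inequalities gives
$$Q(\log\cosh(z/2))\le\kappa'.$$
Now $\log\cosh(z/2)$ is at least a constant times $\min\{z^2,|z|\}$, and $|z|\le4\log M$. Hence $Q(z^2)=O(\kappa'\log M)$. On $[1/2,3/4]$ we have $|G'|\ge\frac{C-1}C\log(C+1)$, so (2) gives
$$Q((r_i-r_j)^2)=O_C(\kappa'/\log M).\tag{7}$$

All output coordinates are at least $1/(4C)$. Bounding KL divergence by $\chi^2$ divergence, we have pointwise
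$$\mathsf{KL}(h_i\|h_j)\le4C\|h_i-h_j\|_2^2\le4C\big(2\cdot\mathbf 1_{E_i\cup E_j}+(r_i-r_j)^2\big).$$
By convexity,
$$J=\frac1k\sum_{i\in I}Q(\mathsf{KL}(h_i\|\bar h))\le\frac1{k^2}\sum_{i,j\in I}Q(\mathsf{KL}(h_i\|h_j)).$$
The bound on $J$ now follows from (6) and (7).

**Stage III: comparison of objectives.** Condition on the models. By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical means of the $K+1$ functions $\mathbb H(h_j)$ and $\mathbb H(\bar h)$ are all within
$$\omega=O_C\big(\sqrt{\log(2K/\delta)/n}\big)$$
of their expectations. Let $\lambda^I$ be uniform on $I$. By concavity of entropy, a $\tau$-minimizer satisfies
$$\sum_j\lambda_j\widehat Q(\mathbb H(h_j))\le\widehat L(\lambda^I)+\tau.\tag{8}$$
By (2), this implies
$$\frac1k\sum_{i\in I}Q(s_i)-\sum_j\lambda_jQ(s_j)\le\frac{J+\tau+2\omega}{c_M}.$$
Average (5) over $i\in I$ and $j\sim\lambda$ to obtain
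$$\Gamma\,\mathrm{err}_Q(\lambda)\le O_C\big(\kappa'+(\tau+\omega)\log M\big).$$
Dividing by $\Gamma$ proves the theorem. ∎

The proof uses $\lambda$ only through (8). Uniform weights on the $k$ clients of lowest empirical entropy satisfy (8) with $\tau=0$.

## C Proofs for the Lower Bound

We first construct a weakly correlated pair of random distributions. We then show that short messages cannot detect many such pairs hidden among independent ones.

Write $\mathrm{TV}$ for total variation distance. A pair $(U,V)$ has *maximal correlation* at most $\rho$ if
$$|\mathrm{Cov}(\phi(U),\psi(V))|\le\rho\sqrt{\mathrm{Var}\,\phi(U)\,\mathrm{Var}\,\psi(V)}$$
for all real functions $\phi,\psi$.

### C.1 Random Trees of Affine Subspaces

**Lemma 12.** *Let $\Lambda=(\Lambda_v)$ be finitely many independent uniform linear functionals on a finite-dimensional space over $\mathbb F_q$. Let $W$ be the kernel of one more independent uniform functional. Then $\Lambda$ and $(W,\Lambda|_W)$ have maximal correlation at most $q^{-1/2}$.*

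*Proof.* Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. The functions $\chi_\xi(\Lambda)=\chi(\sum_v\Lambda_v(\xi_v))$, indexed by tuples $\xi$ of vectors, form an orthonormal basis. For fixed $W$, conditioning on $\Lambda|_W$ preserves $\chi_\xi$ if every $\xi_v$ lies in $W$, and sends it to zero otherwise. For $\xi\ne0$, the first case has probability at most $1/q$.

By Parseval's identity, every mean-zero $\phi$ therefore satisfies $\mathbb E|\mathbb E[\phi\mid W,\Lambda|_W]|^2\le\mathbb E|\phi|^2/q$. The Cauchy–Schwarz inequality finishes the proof. ∎

Fix integers $B\ge2$ and $L\ge1$, and a prime power $q$ with $18B^L\le\sqrt q$. Put $\rho=q^{-1/2}$ and $\mathcal Z=\mathbb F_q^{L+2}$. For a list of affine forms on $\mathcal Z$, let $\mathrm{Unif}(\cdot)$ be the uniform distribution on their common zero set. If that set is empty, use the uniform distribution on $\mathcal Z$.

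Assign independent uniform affine forms $a_v$ to the non-root vertices of the complete $B$-ary tree of depth $L$. Let $a_0$ be one more independent uniform form. Define the random distributions
$$V=B^{-L}\sum_{\text{paths }p}\mathrm{Unif}\big((a_v)_{v\in p}\big),\qquad U=B^{-L}\sum_{\text{paths }p}\mathrm{Unif}\big(a_0,(a_v)_{v\in p}\big),$$
where the sums run over root-to-leaf paths. By translation invariance, a point drawn from $U$ or from $V$ is marginally uniform on $\mathcal Z$.

We use two laws for a triple $(X,U,V)$:

- The *coupled law* $\mathsf C$ generates $(U,V)$ as above and draws $X\sim U$.
- The *split law* $\mathsf S$ makes $U$ and $V$ independent given a uniform $X$. The pair $(X,U)$ has the law obtained by drawing $X\sim U$, and $(X,V)$ has the law obtained by drawing $X\sim V$.

**Lemma 13.**

*(a) The pair $(U,V)$ has maximal correlation at most $\rho$. For $X\sim U$, $\Pr[a_0(X)\ne0]\le1/q$.*

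*(b) For all functions $\phi,\psi$ with values in $[0,1]$,*
$$\sum_x\Big|(\mathbb E_{\mathsf C}-\mathbb E_{\mathsf S})\big[\mathbf 1_{X=x}\,\phi(x,U)\psi(x,V)\big]\Big|\le2\rho.$$

*(c) Draw $s$ independent points from the average of $2TB$ independent copies of $U$. Separately, do the same for the average of $2T$ independent copies of $V$. The two laws on $\mathcal Z^s$ are within $s^2/B^L+s/q$ in total variation.*

*Proof.* (a) View affine forms as linear functionals on $\mathbb F_q^{L+3}$, and let $W=\ker a_0$. Then $V$ is determined by $(a_v)$, while $U$ is determined by $W$ and the restrictions $a_v|_W$. Apply Lemma 12.

The linear parts of $L+1$ independent uniform forms are linearly dependent with probability at most $\sum_{j=0}^Lq^{j-L-2}\le1/q$. When they are independent, the common zero set is nonempty. This gives the second claim.

(b) Consider a planted experiment. Choose $X$ and a path uniformly. Choose $a_0$ and the forms on the path uniformly subject to vanishing at $X$, and choose the other forms uniformly.

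The planted and coupled experiments give equal probability to each outcome in which those $L+1$ linear parts are independent. They are therefore within $1/q$ in total variation. The same argument without $a_0$ shows that the planted law of $(X,V)$ is within $1/q$ of the law obtained by drawing $X\sim V$.

Condition the planted experiment on the event that no form off the path vanishes at $X$. This event has probability at least $1-2B^L/q$, and $X$ remains uniform. Call the resulting law $\mathsf I$. Let $\mathsf I'$ have the same $(X,U)$ and $(X,V)$ marginals, with $U$ and $V$ independent given $X$. With $\sigma=3B^L/q$,
$$\mathrm{TV}(\mathsf C,\mathsf I)\le\sigma,\qquad\mathrm{TV}(\mathsf S,\mathsf I')\le2\sigma.$$

Relabeling the tree and rescaling forms change neither $U$ nor $V$. So under $\mathsf I$, given $X=x$, we may fix the path and write
$$a_0(z)=\Lambda_0(z-x),\qquad a_v(z)=c_v+\Lambda_v(z-x).$$
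Here $c_v=0$ on the path, $c_v=1$ off it, and the linear functionals are independent and uniform. By Lemma 12 with $W=\ker\Lambda_0$, the conditional maximal correlation of $U$ and $V$ is at most $\rho$.

Thus the sum in (b), taken between $\mathsf I$ and $\mathsf I'$, is at most $\rho$. Returning to $\mathsf C$ and $\mathsf S$ adds at most $6\sigma\le\rho$.

(c) Each average comes from a forest with $2TB$ top-level forms. The forest for $U$ is the forest for $V$ with one more level. Couple their common levels and the sampled paths through those levels.

Except with probability $s^2/B^L$, the $s$ paths reach distinct leaves of the smaller forest. Their additional forms are then independent. Each nonempty leaf subspace has dimension at least 2, so its additional form is nonconstant on it except with probability at most $1/q$. Given a linear part that is nonconstant on the subspace, the uniform constant term picks one of $q$ equal parts of it. The sampled point is therefore uniform on the subspace. If the subspace is empty, both experiments sample uniformly from $\mathcal Z$. ∎

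### C.2 Messages with Little Information

The next lemma will be summed over $T$ pairs, with information of order $1/T$ about each. It is therefore essential that the exponent of $\iota$ exceeds 1.

**Lemma 14.** *Let $(U,V)$ have maximal correlation at most $\rho$. Generate $Y$ from $U$ and $Y'$ from $V$ through independent channels with finite output sets. If $I(U;Y)\le\iota$ and $I(V;Y')\le\iota$, then the law of $(Y,Y')$ is within $2\rho+3\iota^{3/2}$ of the product of its marginals in total variation.*

*Proof.* Let $\Phi_y(U)=\Pr[Y=y\mid U]$ and $p_y=\mathbb E\Phi_y$. Decompose
$$\Phi_y-p_y=A_y+D_y,\qquad D_y=(\Phi_y-2p_y)_+.$$
Then $|A_y|\le\min\{p_y,|\Phi_y-p_y|\}$. Put
$$\theta(U)=\sum_y|\Phi_y-p_y|\in[0,2],\qquad \zeta(U)=\sum_yD_y\in[0,1].$$
Pinsker's inequality gives $\mathbb E\theta\le\sqrt{2\iota}$. The inequality $(z-2)_+\le z\log z-z+1$ gives $\mathbb E\zeta\le\iota$. Use primes for the second channel.

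The $\ell_1$ distance in question is $\sum_{y,y'}|\mathrm{Cov}(\Phi_y,\Phi'_{y'})|$. Split each covariance into three terms, and bound their sums as follows:
$$\sum_{y,y'}|\mathrm{Cov}(A_y,A'_{y'})|\le\rho\sum_{y,y'}p_yp'_{y'}=\rho,$$
$$\sum_{y,y'}|\mathrm{Cov}(D_y,\Phi'_{y'})|\le\mathbb E[\zeta\theta']\le\iota\sqrt{2\iota}+\rho,$$
$$\sum_{y,y'}|\mathrm{Cov}(A_y,D'_{y'})|\le\mathbb E[\theta\zeta']+\mathbb E\theta\,\mathbb E\zeta'\le2\iota\sqrt{2\iota}+\rho.$$
The last two lines apply the maximal correlation bound to $(\zeta,\theta')$ and $(\theta,\zeta')$. Add the three bounds and divide by two. ∎

### C.3 Proof of Theorem 8

**Parameters.** Put
$$B=\lfloor e^{\kappa/(4\varepsilon)}/2\rfloor,\qquad R=2^{\sqrt{N\log_2B}/9},\qquad T=10^4\ell^3,\qquad L=\lceil3\log R/\log B\rceil.$$
Let $q$ be a power of two in $[R^{10},2R^{10})$. The hypotheses give $B\ge2$, $\log B\ge\kappa/(12\varepsilon)$ and $\log_2B\le N/81$. Hence $R\ge\max\{R_0,B\}$. For large $N$,
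$$T\le R^4,\qquad R^3\le B^L\le R^4,\qquad\rho\le R^{-5},\qquad18B^L\le\sqrt q.$$
Also,
$$\log_2|\mathcal Z|=(L+2)\log_2q\le66(\log_2R)^2/\log_2B<N.$$
We may thus identify $\mathcal Z$ with a proper subset of $\mathcal X$ and fix a point $z_0$ outside it.

**The class.** A member of $\mathcal H$ is specified by a sign $y\in\{-1,1\}$ and $2TB$ affine forms. It equals $y$ on the union of their zero sets, $-y$ on the rest of $\mathcal Z$, and $1$ outside $\mathcal Z$. Thus $|\mathcal H|\le2q^{2TB(L+3)}$, which gives the stated size bound.

**Two random instances.** Generate $T$ independent pairs $(U_t,V_t)$ as in Appendix C.1. Add *unmatched* copies $U_{T+1},\dots,U_{2TB}$ and $V_{T+1},\dots,V_{2T}$, all independent. Set
$$P^\circ=\frac1{2TB}\sum_{t\le2TB}U_t,\qquad P^\bullet=\frac1{2T}\sum_{t\le2T}V_t,\qquad Q^\circ=\frac1T\sum_{t\le T}U_t.$$

Divide the clients into two groups of size $k$, named $+1$ and $-1$. In *world $y$*, group $y$ uses $P^\circ$, group $-y$ uses $P^\bullet$, and the target uses $Q^\circ$. The function $f$ is given by the sign $y$ and the forms $a_0$ of all the $U_t$.

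Finally, replace each of these input distributions $P$ by $4\varepsilon P+(1-4\varepsilon)\delta_{z_0}$. Since $Q^\circ\le2BP^\circ$, each client in group $y$ has KL divergence at most $4\varepsilon\log(2B)\le\kappa$.

**Stage I: reduction to two messages.** Draw $n'=n+1$ points $X=(X_1,\dots,X_{n'})$ from $Q^\circ$. The last is a test point that the protocol does not see. Draw $km$ points $S$ from $P^\circ$ and $km$ points $S'$ from $P^\bullet$. The actual data are obtained by replacing points with $z_0$ according to independent coins. The test point is never replaced. Fix these coins and all the protocol's randomness. The bounds below are uniform in this choice.

By Lemma 13(a), each point of $S$ has label $y$ except with probability $1/q$. The sample $S'$ is independent of the forms defining $f$, so each of its points has label $-y$ except with probability $2TB/q$. At a total variation cost of $O(1/R)$, we may therefore give each group its own name as the label of all its points in $\mathcal Z$.

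A group's *message* consists of its notes and its outputs at $z_0,X_1,\dots,X_{n'}$. It has at most $\ell$ bits, and its output at any one point takes at most $2^{kb}\le R$ values. The *view* consists of $X$ and the two messages. It determines $\lambda$ and every client's prediction at the test point. We will show that the views in the two worlds are within $1/10$ in total variation.

Except with probability $n'^2/T\le10^{-4}$, the target points come from distinct components of $Q^\circ$. After relabeling the pairs, we may assume $X_t\sim U_t$ for $t\le n'$.

**Stage II: separating the pairs.** We modify the indices $t=1,\dots,T$ one at a time. For $t\le n'$, we replace the coupled law of $(X_t,U_t,V_t)$ by the split law. For $t>n'$, we make $U_t$ and $V_t$ independent.

At step $t$, condition on the pairs and target points of all other indices in $[T]$. Let $Y$ and $Y'$ be the messages computed from $S$ and $S'$, omitting the outputs at $X_t$ if $t\le n'$.

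The variable $U_t$ and the unmatched copies of $U$ are independent and identically distributed. They enter the law of $Y$ symmetrically, and there are more than $T$ of them. By independence, their mutual informations with $Y$ sum to at most the entropy of $Y$, which is at most $\ell$. The same holds for $V_t$ and $Y'$. Thus, for every value of the conditioning,
$$I(U_t;Y)\le\iota,\qquad I(V_t;Y')\le\iota,\qquad\text{where }\iota=\ell/T.$$
The two channels are independent, because they use separate unmatched copies and separate sampling randomness.

*Case $t>n'$.* By Lemma 14, the law of the view changes by at most $2\rho+3\iota^{3/2}$.

*Case $t\le n'$.* Let $\Phi(z,o\mid x,U)$ be the probability that $Y=z$ and the omitted output equals $o$, given $X_t=x$ and $U_t=U$. Its sum over $o$ is a function $\Phi_z(U)$ that does not depend on $x$. Put $p_z=\mathbb E\Phi_z(U)$, and truncate:
$$\widetilde\Phi(z,o\mid x,U)=\Phi(z,o\mid x,U)\min\{1,p_z/\Phi_z(U)\}\le p_z.$$
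By Pinsker's inequality, the expected mass removed is at most $\sqrt{\iota/2}$. Truncate the other channel in the same way. The marginals of $U$ and $V$ are the same under $\mathsf C$ and $\mathsf S$. So under either law, the joint distribution of $X_t$ and the two messages loses mass at most $\sqrt{2\iota}$.

Apply Lemma 13(b) to $\widetilde\Phi/p_z$ and $\widetilde\Phi'/p'_{z'}$. The two truncated joint distributions have $\ell_1$ distance at most
$$\sum_{z,o,z',o'}2\rho\,p_zp'_{z'}\le2\rho R^2.$$
Hence the law of the view changes by at most $\rho R^2+\sqrt{2\iota}$.

Since $n'\le\ell\le R$, the total change over all steps is at most
$$T(2\rho+3\iota^{3/2})+n'(\rho R^2+\sqrt{2\iota})\le(3+\sqrt2)\frac{\ell^{3/2}}{\sqrt T}+O(1/R)\le0.045+O(1/R).$$

**Stage III: symmetry.** In the modified experiment, $S$ and $S'$ are independent given $X$.

The pair $(X,S)$ is a sample from a forest of $2TB$ independent copies of $U$, with the points of $X$ drawn from distinct copies. Likewise, $(X,S')$ is such a sample from $2T$ independent copies of $V$. Removing the distinctness requirement costs at most $n'^2/T$ in each case. By Lemma 13(c) with $s=km+n'\le2R$, the laws of $(X,S)$ and $(X,S')$ are within $2\cdot10^{-4}+O(1/R)$.

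By conditional independence, the laws of $(X,S,S')$ and $(X,S',S)$ are within twice this amount. Exchanging $S$ and $S'$ exchanges the two worlds. Adding the costs of Stages I and II for both worlds, the original views are within
$$0.091+O(1/R)\le1/10$$
for large $N$.

**Conclusion.** Draw a client $j\sim\lambda$ and report its predicted label at $X_{n'}$. This is a randomized function of the view and the fixed randomness. Averaged over the two worlds, it therefore differs from $y$ with probability at least $0.45$. Since $f(X_{n'})=y$ except with probability $1/q$, the reported label is wrong with probability at least $0.4$.

Given the instance, $X_{n'}$ is a fresh point from $Q^\circ$. Hence some fixed instance satisfies $\mathbb E\,\mathrm{err}_{Q^\circ}(\lambda)\ge0.4$. This error lies in $[0,1]$, so it exceeds $1/4$ with probability at least $1/5$. On that event,
$$\mathrm{err}_Q(\lambda)\ge4\varepsilon\,\mathrm{err}_{Q^\circ}(\lambda)>\varepsilon.\qquad∎$$
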